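# ROW SCALING AND THE ITERATION COUNT OF CONSTRAINT REDUCTION FOR NONDEGENERATE SEMI-INFINITE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the linear program with $m$ variables and $n$ constraints obtained by discretizing a smooth semi-infinite program on a uniform dyadic grid of an interval. Constraint-reduced interior-point methods assemble their normal equations from the $M$ most nearly active constraints, a choice that depends on how the constraints are scaled. We ask how much this matters. We assume a bounded feasible set, a Slater point, and a nondegenerate solution; constants depend on the semi-infinite program but not on $n$ or $M$. If the solution has fewer than $m$ contact points and finitely many determinants are nonzero, then, from suitable points near the boundary, reduced affine scaling needs $\Omega(n/M)$ iterations to halve the gap, whatever its weights and step sizes. Now multiply each constraint by $4^\ell$, where $\ell$ is the dyadic level of its node, and let $M\ge C\log n$. From near the solution, or from a fixed Slater point, the same rule then admits weights that multiply the gap by $O((\log n/M)^2)$ at every iteration. The scaled rule also yields a self-concordant barrier whose Hessian is exactly a reduced normal matrix. The associated path-following method keeps $O(\log n)$ constraints and takes $O(\sqrt{\log n})$ iterations per digit of accuracy.

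**Key words.** linear programming, semi-infinite programming, constraint reduction, affine scaling, self-concordant barriers, iteration complexity

**AMS subject classifications.** 90C05, 90C34, 90C51, 65K05

## 1. Introduction.

Consider the semi-infinite program

$$\max\ b^Ty\quad\text{subject to}\quad s(\omega,y):=c(\omega)-a(\omega)^Ty\ge0\quad\forall\omega\in[0,1],\tag{1.1}$$

where $y\in\mathbb R^m$, $b\ne0$, and $a$ and $c$ are infinitely differentiable. Its discretization on the $n=2^L+1$ nodes $\Omega_L:=\{i2^{-L}:0\le i\le 2^L\}$ is a linear program

$$\max\ b^Ty\quad\text{subject to}\quad A^Ty\le c.\tag{1.2}$$

With such problems in mind, Tits, Absil, and Woessner [TAW06] proposed to compute interior-point directions from a *working set* $Q$ of constraints. Their affine-scaling method, rPDAS, solves

$$A_QDA_Q^T\,\Delta y=b,\tag{1.3}$$

where $D$ is a diagonal matrix of weights and, in their experiments, $Q$ consists of the $M$ constraints with smallest slack. Forming the matrix becomes cheaper by a factor $n/M$, and they observed that the number of iterations hardly changes until $M$ is very small. They also noted that multiplying the constraints by positive numbers changes $Q$, and showed how to remove this dependence. Here we ask whether the dependence can be put to use: *how many iterations does the most-active rule cost on a fine discretization, and can a fixed scaling of the constraints change the answer?*

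Convergence results for constraint-reduced methods [TAW06, WNTO12, LT19] do not bound the number of iterations in terms of $n$ and $M$. The polynomial bounds of [dHRT92, PO15] rely on adaptive working sets whose size is not controlled. For discretized problems, [WNTO12] supplements the most nearly active constraints with a coarse grid and with local minimizers of the slack, as a heuristic. Unreduced methods can also behave badly under refinement; see [Pow93, Tod94, Van95]. On general linear programs, a polylogarithmic dependence of the iteration count on $n$ is achieved by Lewis-weight barriers [LS14, LSZ+20] and by random sampling with adaptive weights [Cla95, AKZ19]. Those results are more general than ours, but they do not concern a rule that merely sorts the slacks.

The present paper answers the question for problems with a bounded feasible set, a Slater point, and a nondegenerate solution. Without scaling, the saving of $n/M$ can be lost entirely. If there are fewer contact points than variables and a determinant condition holds, then from suitable starting points near the boundary *every* choice of weights and step sizes in (1.3) needs $\Omega(n/M)$ iterations to halve the gap (Theorem 5). On the sphere test problem of [TAW06], in fixed dimension and with $M$ large but fixed, rPDAS is likely to run into the same obstruction even when started at the center (Theorem 7).

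The obstruction disappears when the constraints added at the $\ell$th bisection of the grid are multiplied by $4^\ell$. For $M\ge C\log n$, weights obtained from the reduced problem then multiply the gap by $O((\log n/M)^2)$ per iteration, from near the solution or from a fixed Slater point (Theorem 10). If only one reduced linear system may be factored per iteration, $O(\sqrt{\log n}\,\log(\log n/\varepsilon))$ iterations give accuracy $\varepsilon$ (Theorem 13). To our knowledge, these are the first bounds on the mesh dependence of the most-active rule.

Nested grids are classical in semi-infinite programming [Het86, Ree91], as is the local reduction used in section 3 [HK93]. Logarithmic barriers with a cutoff are used in contact simulation [LFS+20]. The new observation is that one static scaling makes the most-active rule select a graded mesh around the current iterate, and that on this mesh a barrier with a cutoff is self-concordant uniformly in $n$.

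Section 2 fixes notation and assumptions. Section 3 treats the unscaled rule and section 4 the scaled one. Section 5 discusses the limits of the results.

## 2. Preliminaries.

Constraints of (1.2) are indexed by their nodes, $h:=2^{-L}$, and primes denote derivatives in $\omega$. Let $F_\infty$ and $F$ be the feasible sets of (1.1) and (1.2), let $F^\circ:=\{y:A^Ty<c\}$, and let
$$\operatorname{gap}(y):=\max_{z\in F}b^Tz-b^Ty.$$
A set $Q$ consists of $M$ *most nearly active* constraints at $y$ if $|Q|=M$ and no constraint outside $Q$ has smaller slack than one inside. Ties are broken arbitrarily. The letters $C$ and $\kappa$ denote positive constants, independent of $n$ and $M$, that may change from line to line.

We call $d$ a *reduced step* for $Q$ at $y\in F$ if $y+d\in F$ and $A_QDA_Q^Td=b$ for some diagonal $D\ge0$. The step size has been absorbed into $D$. Thus every step of rPDAS is a reduced step, and so is every step of a method that chooses $D$ in (1.3) with full knowledge of the solution. For given $Q$, the notion does not depend on the scaling of the constraints. The following description is a form of a known fact about weighted least squares [HN93].

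**LEMMA 1.** *Let $y,y+d\in F$. Then $d$ is a reduced step for $Q$ if and only if*
$$b=\sum_{i\in B}u_ia_i,\qquad u_i\,a_i^Td>0\quad\forall i\in B,\tag{2.1}$$
*for some $B\subseteq Q$ with $|B|\le m$, where the $a_i$ are the columns of $A$. In that case $b^Td>0$.*

*Proof.* Given $D$, put $u:=DA_Q^Td$ and apply Carathéodory's theorem to the cone generated by the vectors $\operatorname{sign}(u_i)a_i$. Conversely, put $D_{ii}:=u_i/a_i^Td$ on $B$ and $D_{ii}:=0$ elsewhere. The last claim follows from (2.1). $\square$

**ASSUMPTION 1.** *$F_\infty$ is bounded and contains a Slater point, that is, a point at which $s(\omega,y)>0$ for all $\omega\in[0,1]$.*

The recession cones of the sets $F$ decrease to $\{0\}$ as $L$ grows. By compactness of the unit sphere, $F$ is therefore contained in a fixed bounded set for all large $L$. Only such $L$ are considered.

**ASSUMPTION 2.** *Problem (1.1) has a solution $y^*$ at which $s(\cdot,y^*)$ has finitely many zeros $\omega_1^*,\dots,\omega_r^*$ (the contact points), and:*

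(i) *$s''(\omega_j^*,y^*)>0$ if $\omega_j^*\in(0,1)$, and $s'(\omega_j^*,y^*)\ne0$ otherwise;*

(ii) *$b=\sum_jx_j^*a(\omega_j^*)$ with all $x_j^*>0$;*

(iii) *the vectors $a(\omega_j^*)$, together with the $a'(\omega_j^*)$ for $\omega_j^*\in(0,1)$, span $\mathbb R^m$.*

The appendix contains the proof of the next lemma.

**LEMMA 2.** *Suppose Assumptions 1 and 2 hold. Then $y^*$ is the only solution of (1.1). There are disjoint intervals $U_j$, a ball $Y$ centered at $y^*$, a number $\sigma>0$, and smooth maps $\omega_j:Y\to U_j$ with $\omega_j(y^*)=\omega_j^*$ such that, for $y\in Y$ and $\delta_j(y):=s(\omega_j(y),y)$:*

(i) *$s(\cdot,y)\ge\sigma$ outside $\bigcup_jU_j$, and $s(\cdot,y)<\sigma$ on a fixed interval of positive length;*

(ii) *on $U_j$, $s(\cdot,y)$ increases strictly as $\omega$ moves away from $\omega_j(y)$, and $s(\omega,y)\ge\delta_j(y)+\sigma(\omega-\omega_j(y))^2$;*

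(iii) *$\delta_j(y)\ge-Ch^2$ if $y\in F$.*

*Moreover, for every neighborhood $Y'$ of $y^*$ there is $\eta>0$ such that, for all large $L$,*
$$\{y\in F:b^Ty\ge b^Ty^*-\eta\}\subseteq Y'.\tag{2.2}$$

## 3. The rule without scaling.

### 3.1. A lower bound for all weights.

For a vector $k=(k_1,\dots,k_r)$ of nonnegative integers, let $|k|:=\sum_jk_j$, and let $J(k)$ be the $m\times|k|$ matrix with columns $a^{(i)}(\omega_j^*)/i!$, $0\le i<k_j$. The next assumption is used in this subsection only.

**ASSUMPTION 3.** *We have $r<m$. The matrix $J(k)$ is nonsingular whenever $|k|=m$. The matrix $[\,b\ \ J(k)\,]$ is nonsingular whenever $|k|=m-1$ and some $k_j$ is zero.*

*Remark* 1. All three assumptions hold for the disc, with $a(\omega)=(\cos2\pi\omega,\sin2\pi\omega)$, $c\equiv1$, and $b=(-1,0)$. For an example with any $m\ge2$, take $m/2\le r<m$, distinct points $\omega_j^*\in(0,1/(2m))$, and
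$$a(\omega)=\cos(m\pi\omega)(1,\omega,\dots,\omega^{m-1}),\qquad c(\omega)=\prod_j(\omega-\omega_j^*)^2 .$$
Define $b$ by Assumption 2(ii), so that $y^*=0$. The feasible set is bounded because the cosine changes sign $m$ times. The rank conditions follow from Hermite interpolation, provided $x^*$ avoids finitely many hyperplanes.

**LEMMA 3.** *Suppose Assumptions 2 and 3 hold. There is $\rho>0$ with the following property. Let $B$ be a set of at most $m$ points of $[0,1]$, each within $\rho$ of a contact point, and let $b=\sum_{\omega\in B}u_\omega a(\omega)$ with all $u_\omega\,a(\omega)^Td>0$. Then either*

(i) *for every $j$, some $\omega\in B$ within $\rho$ of $\omega_j^*$ has $a(\omega)^Td>0$; or*

(ii) *$b^Td\ge\rho\|d\|$.*

*Proof.* Suppose there are counterexamples with $\rho\to0$. After passing to a subsequence, the number $k_j$ of points of $B$ near $\omega_j^*$ is constant. Within each cluster, replace the vectors $a(\omega)$ by their Newton divided differences of orders $0,\dots,k_j-1$. These span the same space and converge to the columns of $J(k)$, which are independent by Assumption 3. Hence the coefficients of $b$ in terms of the divided differences converge, and their limits express $b$ in terms of the columns of $J(k)$.

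Suppose all $k_j\ge1$. By Newton's interpolation formula, the coefficient of order zero in cluster $j$ is the sum of the $u_\omega$ over that cluster. By Assumption 2(ii), it tends to $x_j^*>0$. So eventually each cluster contains a point with $u_\omega>0$, and (i) holds.

Suppose instead that some $k_j=0$. Since $b$ is in the range of $J(k)$, Assumption 3 forces $|k|=m$. Let $\{g_\omega\}$ be the basis dual to $\{a(\omega):\omega\in B\}$. The hyperplane $g_\omega^\perp$ is spanned by the other $m-1$ vectors. It converges to the range of some $J(k')$ with $|k'|=m-1$ and $k'\le k$, and that range does not contain $b$. Therefore $|u_\omega|=|b^Tg_\omega|\ge\kappa\|g_\omega\|$ eventually, and
$$b^Td=\sum_{\omega\in B}|u_\omega|\,|a(\omega)^Td|\ge\kappa\Big\|\sum_{\omega\in B}(a(\omega)^Td)\,g_\omega\Big\|=\kappa\|d\|.$$
So (ii) holds eventually. Both cases give a contradiction. $\square$

The proof shows that every sufficiently small $\rho$ will do. We take $\rho$ smaller than half the distance between any two contact points. Distance from the boundary is measured by
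$$V(y):=\sum_jx_j^*\delta_j(y).$$
The key fact is that a reduced step can increase $V$ only if its length is $O(M/n)$.

**LEMMA 4.** *Suppose Assumptions 1, 2, and 3 hold. There is a ball $Y'\subseteq Y$ centered at $y^*$ for which the following holds when $L$ is large and $\theta:=M/n$ is small enough. If $y,y+d\in F\cap Y'$ and $d$ is a reduced step for a set $Q$ of $M$ most nearly active constraints at $y$, then*
$$V(y+d)-V(y)\le C\theta\|d\|-\kappa\|d\|^2.\tag{3.1}$$

*Proof.* The fixed interval in Lemma 2(i) contains at least $M$ nodes, so $Q\subseteq\bigcup_jU_j$. If $\omega\in Q\cap U_j$, then by Lemma 2(ii) all nodes between $\omega_j(y)$ and $\omega$ belong to $Q$. Hence
$$|\omega-\omega_j(y)|\le Mh\le2\theta.\tag{3.2}$$
For $Y'$ and $\theta$ small, Lemma 3 therefore applies to the set $B$ of Lemma 1.

We have $\nabla\delta_j(y)=-a(\omega_j(y))$. At an endpoint contact, $\delta_j$ is affine. At an interior contact, differentiating $s'(\omega_j(y),y)=0$ gives $\nabla^2\delta_j=-a'a'^T/s''$. Put $g_j:=a(\omega_j(y))^Td$, and let $o(1)$ denote quantities that tend to zero with the radius of $Y'$. Then
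$$V(y+d)-V(y)=-\sum_jx_j^*g_j-q(d)+o(1)\|d\|^2,\tag{3.3}$$
where
$$q(d):=\sum_{\omega_j^*\in(0,1)}\frac{x_j^*\,(a'(\omega_j^*)^Td)^2}{2s''(\omega_j^*,y^*)},\qquad g_j=a(\omega_j^*)^Td+o(1)\|d\|.$$
We may assume $\|d\|\le1$ and $|g_j|\le1$.

In case (ii) of Lemma 3, $\sum_jx_j^*g_j=b^Td+o(1)\|d\|\ge\rho\|d\|/2$, and (3.1) follows.

In case (i), (3.2) gives $g_j\ge-C\theta\|d\|$ for every $j$. Consequently
$$g_j\ge|g_j|-2C\theta\|d\|\ge g_j^2-2C\theta\|d\|.$$
By Assumption 2(iii), the form $\sum_jx_j^*(a(\omega_j^*)^Td)^2+q(d)$ is positive definite. Substitution in (3.3) gives (3.1). $\square$

**THEOREM 5.** *Suppose Assumptions 1, 2, and 3 hold. Every neighborhood of $y^*$ contains a point $\bar y\in F_\infty$ for which there is $\gamma>0$ with the following property. Let $L$ be large, let $1\le M\le n$, and let $y^0\in F^\circ$ satisfy $\|y^0-\bar y\|\le M/n$. Then every sequence of reduced steps from $y^0$, each for a set of $M$ most nearly active constraints, needs at least $\gamma n/M$ steps to halve the gap.*

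*Proof.* Take $Y'$ from Lemma 4 and $\eta$ from (2.2). The gradients $\nabla\delta_j(y^*)$ are independent by Assumption 3. Near $y^*$, the equations $\delta_1=\dots=\delta_r=0$ therefore define a manifold of dimension $m-r\ge1$, and by Lemma 2 it lies in $F_\infty$. Choose $\bar y\ne y^*$ on it so close to $y^*$ that $0<b^T(y^*-\bar y)\le\eta/2$.

At least one step is always needed, so we may assume that $\theta=M/n$ is small. The objective increases at each step, so by (2.2) all iterates lie in $Y'$. Suppose that steps $d^0,\dots,d^{N-1}$, of total length $\Lambda$, halve the gap. Since $y^*\in F$,
$$\|b\|\Lambda\ge\tfrac12b^T(y^*-y^0)\ge\tfrac14b^T(y^*-\bar y).$$
Also $V(y^0)\le C\theta$ because $V(\bar y)=0$, and $V(y^N)\ge-Ch^2\ge-C\theta$. Summing (3.1) gives
$$\frac{\Lambda^2}{N}\le\sum_k\|d^k\|^2\le C\theta(\Lambda+1).$$
As $\Lambda$ is bounded away from zero, $N\ge\gamma/\theta$. $\square$

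Multiplying $a$ and $c$ by a smooth positive function of $\omega$ preserves all three assumptions. So no fixed smooth scaling avoids Theorem 5.

### 3.2. Constraints tangent to a sphere.

The starting points in Theorem 5 are near the boundary. We now show that long steps can carry rPDAS to such points from a central one. In this subsection (1.2) is the first test problem of [TAW06]: the $a_i$ are unit vectors, $c=e$ is the vector of ones, and we take $\|b\|=1$.

Let $\varphi(y)$ be the angle between $y$ and $b$. Let $\theta$ now denote an angle such that every spherical cap of radius $\theta$ contains at least $M$ of the $a_i$. For independent uniform $a_i$ and fixed $m$, Chernoff's inequality on a $(\theta/2)$-net shows that, with probability tending to one as $n\to\infty$, one can take
$$\theta=C_m\big((M+\log n)/n\big)^{1/(m-1)}.\tag{3.4}$$

**PROPOSITION 6.** *For every $\varphi_0\in(0,\pi/2]$ there is $\gamma>0$ with the following property. Suppose $\theta\le\gamma$, $y^0\in F$, $\|y^0\|^2\ge1-\theta$, and $\varphi_0\le\varphi(y^0)\le\pi/2$. Then at least $\gamma/\theta$ reduced steps, each for a set of $M$ most nearly active constraints, are needed to reach $\varphi(y)\le\varphi_0/2$.*

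*Proof.* At $y\neq0$, the working set lies in the cap of radius $\theta$ about $y/\|y\|$. In particular, $\|y\|\le\sec\theta$ on $F$. Since $b^Ty$ increases, the iterates are nonzero and $\varphi\le\pi/2$. While $\varphi(y)>\theta$, the convex cone over the cap contains neither $b$ nor $-b$. The coefficients in (2.1) then take both signs, so $a^Td=0$ for some $a$ in the cap. Thus
$$|y^Td|\le\|y\|\,\|d\|\sin\theta.\tag{3.5}$$
It follows that $\|y+d\|^2\ge\|y\|^2-2\|d\|\tan\theta+\|d\|^2$. Summing over $N$ steps of total length $\Lambda$ gives
$$\Lambda^2/N\le\tan^2\theta+\theta+2\Lambda\tan\theta.$$
Reaching $\varphi\le\varphi_0/2$ requires $\Lambda\ge\|y^0\|\sin(\varphi_0/2)$, and the claim follows. $\square$

We need three facts about rPDAS as run in [TAW06]. First, its weights are $D_{ii}=x_i/s_i$, where $s_i$ is the slack and $0<x_i\le x_{\max}$. Second, its step size is
$$\hat t=\min\{\max\{\beta\bar t,\ \bar t-\|\Delta y\|\},1\},$$
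where $\bar t$ is the largest feasible step size and $\beta=0.99$. Third, it starts from $y^0=0$ and
$$x^0=\hat x+\Big(\tfrac32\zeta+\tfrac1{2n}e^T\hat x\Big)e,\qquad \hat x:=A^T(AA^T)^{-1}b,\qquad \zeta:=\max\{-\tfrac32\min_i\hat x_i,0\}.$$
All slacks are equal at $y^0$, and we break the tie by taking $Q^0=\{1,\dots,M\}$.

**THEOREM 7.** *Let $m\ge2$ and let the $a_i$ be independent and uniform on the sphere. There are $M_0$ and $\gamma>0$, depending only on $m$, such that the following holds for each fixed $M\ge M_0$ and $x_{\max}$, and all large $n$. With probability at least $0.9$, rPDAS in exact arithmetic takes at least $\gamma(n/\log n)^{1/(m-1)}$ iterations to bring the gap below $5\cdot10^{-4}$.*

*Proof.* Here $o(1)$ refers to convergence in probability as $n\to\infty$. Since $AA^T/n\to I/m$, we have $x_i^0=(m/n)(a_i^Tb+9/4+o(1))$. Hence
$$\Delta y^0=\frac nm\big(H^{-1}b+o(1)\big),\qquad H:=\sum_{i\le M}(a_i^Tb+\tfrac94)\,a_ia_i^T.$$
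Let $\varphi_1:=\varphi(H^{-1}b)$. The component of $Hb$ orthogonal to $b$ is a nonzero analytic function of $a_1,\dots,a_M$, so $\varphi_1>0$ almost surely. As $M\to\infty$, $H/M$ tends to a multiple of $I$. Choose $M_0$ so that $\varphi_1<0.04$ with probability at least $0.95$ for $M\ge M_0$, and condition on such $a_1,\dots,a_M$.

Because $F$ lies in the ball of radius $\sec\theta$, we have $\hat t=\beta\bar t$ whenever $\|\Delta y\|$ is large. Thus $\|y^1\|=\beta+o(1)$ and $\varphi(y^1)=\varphi_1+o(1)$.

Consider an iterate $y\ne0$ with $\delta:=1-\|y\|^2\ge\theta$ and with $\varphi(y)\le\pi/2$ bounded away from zero. Let $v$ be the unit vector orthogonal to $y$ with $v^Tb=\sin\varphi(y)$. For $i\in Q$ we have $|a_i^Tv|\le\theta$ and $s_i\ge\delta/2$. Also $|a_i^T\Delta y|\le2\theta\|\Delta y\|$, since $a^T\Delta y$ vanishes somewhere in the cap. Multiplying (1.3) by $v^T$ gives
$$\sin\varphi(y)\le4Mx_{\max}\theta\|\Delta y\|.$$
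So $\|\Delta y\|$ is large, and again $\hat t=\beta\bar t$. By (3.5), the distance from $y$ to the boundary of $F$ along $\Delta y$ is $(1+o(1))\sqrt\delta$. The step therefore has length $(\beta+o(1))\sqrt\delta$, and it multiplies $\delta$ by $p^2+o(1)$, where $p:=\sqrt{1-\beta^2}$. These estimates are uniform over such iterates.

The step from $y^1$ turns the iterate through the angle $\arctan p+o(1)$, and $0.1401<\arctan p<0.1402$. Hence $0.1\le\varphi(y^2)\le0.181$. By induction, the later steps taken while $\delta\ge\theta$ have total length at most $\beta p^2/(1-p)+o(1)<0.023$, and $\varphi$ stays in $[0.07,0.21]$. Proposition 6, with $\varphi_0=0.07$, now applies to the first iterate with $\delta<\theta$. As long as $\varphi>0.035$, the gap is at least $1-\cos(0.035)\sec\theta>5\cdot10^{-4}$, because $b\in F$. The result follows from (3.4). $\square$

The exponent $1/(m-1)$ is familiar from the simplex method on these polytopes [Bor87, BDG+22]. It shows why the effect is invisible in the experiment of [TAW06]: with $m=50$, $n=20000$, and $M\ge m$, one has $(n/M)^{1/(m-1)}<1.14$.

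## 4. The rule with multilevel scaling.

### 4.1. The scaled working set.

We return to (1.1). The *level* $\ell(\omega)$ of a node is the least $\ell\ge0$ with $\omega\in\Omega_\ell$. We multiply the constraint at $\omega$ by $4^{\ell(\omega)}$. Throughout this section, "most nearly active" refers to the scaled slacks $4^{\ell(\omega)}s(\omega,y)$. Define
$$W_T(y):=\{\omega\in\Omega_L:4^{\ell(\omega)}s(\omega,y)\le T\}.$$
If $|W_T(y)|\le M$, then every set of $M$ most nearly active constraints contains $W_T(y)$.

Let $\Gamma$ bound both $|s|$ and $|s''|$ on $[0,1]\times F$, uniformly in $L$. For $T\ge\Gamma$, both nodes of level zero belong to $W_T(y)$. A node of level $\ell\ge1$ has two *parents* $\omega^\pm:=\omega\pm2^{-\ell}$, of lower level, and
$$|s(\omega^+,y)+s(\omega^-,y)-2s(\omega,y)|\le\Gamma4^{-\ell}\qquad\forall y\in F.\tag{4.1}$$

The next lemma says that, seen from $y$, the reduced feasible set is only slightly larger than $F$ in every direction.

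**LEMMA 8.** *Suppose Assumption 1 holds. Let $T\ge4\Gamma$, $\epsilon:=3\Gamma/T$, $y\in F^\circ$, and $Q\supseteq W_T(y)$. If $z$ satisfies the constraints in $Q$, then $y+(1-\epsilon)(z-y)\in F^\circ$.*

*Proof.* Let $t\in(0,1]$ be maximal with $y+t(z-y)\in F$. It suffices to show $t>1-\epsilon$, so assume $t<1$. Let $f:=s(\cdot,y+t(z-y))$. Then $f\ge0$ on $\Omega_L$, $f(\xi_0)=0$ at some node $\xi_0$, and
$$f(\omega)\ge(1-t)s(\omega,y)>0\qquad\forall\omega\in Q.\tag{4.2}$$
In particular $\xi_0\notin Q$. As long as $\xi_i\notin Q$, let $\xi_{i+1}$ be a parent of $\xi_i$ with the larger value of $s(\cdot,y)$. The levels $\ell_i:=\ell(\xi_i)$ decrease, so the chain reaches $Q$.

We claim that $f(\xi_i)\le\frac12\Gamma4^{-\ell_i}$. This holds for $i=0$. If it holds for $i$, then (4.1) and the nonnegativity of $f$ at the other parent give
$$f(\xi_{i+1})\le2f(\xi_i)+\Gamma4^{-\ell_i}\le2\Gamma4^{-\ell_i}\le\tfrac12\Gamma4^{-\ell_{i+1}}.\tag{4.3}$$

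Now let $\xi_i$ be the last node of the chain outside $Q$. By (4.1) and the choice of parent,
$$s(\xi_{i+1},y)\ge s(\xi_i,y)-\tfrac12\Gamma4^{-\ell_i}>(T-\tfrac12\Gamma)4^{-\ell_i}.$$
With (4.2) and (4.3), this yields $1-t<2\Gamma/(T-\Gamma/2)\le\epsilon$. $\square$

From now on, $\eta$ is the number given by (2.2) for $Y'=Y$.

**LEMMA 9.** *Suppose Assumptions 1 and 2 hold, and fix $\sigma_0>0$. There is $K$ such that, for all large $L$ and all $T\ge\Gamma$,*
$$|W_T(y)|\le K\sqrt T\,L$$
*whenever $y\in F$ and either $b^Ty\ge b^Ty^*-\eta$ or $s(\cdot,y)\ge\sigma_0$ on $\Omega_L$.*

*Proof.* A node of $W_T(y)$ with slack at least $\sigma_0$ has $2^{\ell(\omega)}\le\sqrt{T/\sigma_0}$, so there are at most $\sqrt{T/\sigma_0}+1$ of them. This settles the second case.

In the first case $y\in Y$, and the same argument with $\sigma$ counts the nodes outside $\bigcup_jU_j$. By Lemma 2(ii)–(iii), a node of $W_T(y)\cap U_j$ of level $\ell$ satisfies
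$$\sigma(\omega-\omega_j(y))^2\le T4^{-\ell}+Ch^2\le(T+C)4^{-\ell}.$$
There are $O(\sqrt T)$ such nodes for each $j$ and each of the $L+1$ levels. $\square$

### 4.2. An affine-scaling algorithm.

The following iteration takes only reduced steps, so it belongs to the class considered in Theorem 5.

**Iteration mAS.**

*Parameters.* An integer $M\le n$; $\epsilon\in(0,1)$.

*Data.* $y\in F^\circ$; a set $Q$ of $M$ most nearly active scaled constraints at $y$.

*Step 1.* Compute a maximizer $z$ of $b^Tz$ subject to the constraints in $Q$.

*Step 2.* Set $y^+:=y+(1-\epsilon)(z-y)$.

**THEOREM 10.** *Suppose Assumptions 1 and 2 hold, and fix $\sigma_0>0$. There are $C_1$ and $C_2$ such that the following holds for all large $L$, $C_1L\le M\le n$, and $\epsilon:=C_2(L/M)^2$. Let $y^0\in F^\circ$ satisfy $\operatorname{gap}(y^0)\le\eta$, or $s(\cdot,y^0)\ge\sigma_0$ on $\Omega_L$. Then Iteration mAS generates points $y^k\in F^\circ$ by reduced steps, and*
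$$\operatorname{gap}(y^k)\le\epsilon^k\operatorname{gap}(y^0)\qquad\forall k.$$

*Proof.* Define $T$ by $K\sqrt T\,L=M$, and let $C_2:=3\Gamma K^2$, so that $\epsilon=3\Gamma/T$. Choose $C_1$ so large that $T\ge4\Gamma$ and $\epsilon\operatorname{gap}(y)\le\eta$ on $F$.

The condition $\operatorname{gap}(y)\le\eta$ implies $b^Ty\ge b^Ty^*-\eta$. So if $y$ satisfies either hypothesis on $y^0$, Lemma 9 gives $Q\supseteq W_T(y)$. By Lemma 8, the reduced feasible set is bounded, $z$ exists, and $y^+\in F^\circ$. Since $b^Tz$ is at least the optimal value of (1.2),
$$\operatorname{gap}(y^+)\le\epsilon\operatorname{gap}(y)\le\eta,$$
and the argument can be repeated.

Finally, $b$ is a positive combination of at most $m$ vectors $a(\omega)$ with $\omega\in Q$ active at $z$. For these, $a(\omega)^T(z-y)=s(\omega,y)>0$. By Lemma 1, $y^+-y$ is a reduced step. $\square$

For $\bar y$ close to $y^*$ and $M/n$ small, the starting points of Theorem 5 are covered by Theorem 10. Under Assumptions 1–3 and with $M=\lceil\sqrt n\,\rceil$, for example, the unscaled rule needs $\Omega(\sqrt n)$ steps to halve the gap. From the same point, one step with the scaled rule multiplies it by $O(\log^2n/n)$.

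*Remark* 2. The size $O(\epsilon^{-1/2}\log n)$ given by Lemmas 8 and 9 cannot be improved in general, by any selection rule. Take the disc, let $y$ be within $h^2$ of a point of tangency, and measure angles from that point. Suppose $Q$ satisfies the conclusion of Lemma 8, with $\epsilon\ge1/n$ smaller than a suitable constant.

Let two consecutive members of $Q$ lie at angles $\alpha\pm\vartheta$, with a node between them. Their tangents meet at a point that is feasible for $Q$. This point violates the constraint nearest to $\alpha$ by at least $\kappa\vartheta^2$, while the slack of that constraint at $y$ is at most $C(|\alpha|+\vartheta)^2$. Hence $\vartheta\le C\sqrt\epsilon\,|\alpha|$. Every arc $[\xi,2\xi]$ with $h/\sqrt\epsilon\le\xi\le1$ therefore contains at least $\kappa/\sqrt\epsilon$ members of $Q$, so $|Q|\ge\kappa\epsilon^{-1/2}\log n$.

### 4.3. A path-following algorithm.

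Iteration mAS solves a small linear program. We now give a method that factors one reduced normal matrix per iteration.

Fix $T:=16\Gamma$ and a smooth nonincreasing function $w$, equal to $1$ on $(0,1]$ and to $0$ on $[2,\infty)$. Define
$$\psi(t):=\int_t^\infty(u-t)\frac{w(u)}{u^2}\,du,\qquad \phi(y):=\sum_{\omega\in\Omega_L}\psi(t_\omega),\qquad t_\omega:=\frac{4^{\ell(\omega)}s(\omega,y)}{T}.$$
The function $\psi$ is nonnegative and nonincreasing, vanishes on $[2,\infty)$, and equals $-\log t+O(1)$ near zero. Moreover $t^2\psi''(t)=w(t)$ and $0\le-t\psi'(t)\le w(t)$. For every $Q\supseteq W_{2T}(y)$,
$$\nabla\phi(y)=\sum_{\omega\in Q}\frac{-t_\omega\psi'(t_\omega)}{s(\omega,y)}\,a(\omega),\qquad \nabla^2\phi(y)=\sum_{\omega\in Q}\frac{w(t_\omega)}{s(\omega,y)^2}\,a(\omega)a(\omega)^T.\tag{4.4}$$
Thus constraint reduction introduces no error at all.

The function $\psi$ is not self-concordant, because its second derivative dies out at the cutoff. The sum $\phi$ is, because the constraints being switched off are controlled by coarser ones.

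**LEMMA 11.** *Suppose Assumption 1 holds. Let $y\in F^\circ$, $d\in\mathbb R^m$, and $v_\omega:=a(\omega)^Td/s(\omega,y)$. Then*
$$\|d\|^2+\sum_{\omega\in W_{2T}(y)}v_\omega^2\le C\sum_{\omega\in W_T(y)}v_\omega^2,\tag{4.5}$$
$$|W_{2T}(y)|\le9+(1+16L)\,|W_T(y)|.\tag{4.6}$$

*Proof.* We suppress $y$ from the notation. If $|v_\omega|\le1$ on $W_T$, then Lemma 8 gives $y+\frac{13}{16}d\in F$, so $\|d\|\le C$. By homogeneity, this bounds the term $\|d\|^2$ in (4.5).

Let $\omega\in W_{2T}\setminus W_T$ have level $\ell$. There are nine nodes with $\ell\le3$, and for these $|v_\omega|\le C\|d\|$. Suppose $\ell\ge4$ and put $l:=\ell-3$. Assign to $\omega$ three consecutive nodes of $\Omega_l$ whose convex hull contains it.

Let $\xi$ be one of the three, and let $\xi'$ be one on the other side of $\omega$. Then $\omega=\lambda\xi+(1-\lambda)\xi'$ with $\lambda\ge2^{-\ell}/2^{1-l}=1/16$. Linear interpolation between $\xi$ and $\xi'$ has error at most $\frac12\Gamma4^{-l}$, and $s(\xi')\ge0$. Hence
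$$s(\xi)\le16\big(2T4^{-\ell}+\tfrac12\Gamma4^{-l}\big)=(\tfrac12T+8\Gamma)4^{-l}=T4^{-l}.\tag{4.7}$$
Since $\ell(\xi)\le l$, we get $\xi\in W_T$. A given $\xi$ is assigned to at most $16$ nodes of each level, which proves (4.6).

Next interpolate $a(\cdot)^Td$ quadratically at the three assigned nodes. The Lagrange polynomials are bounded by $1$ in absolute value on their convex hull, and the error is at most $C8^{-l}\|d\|$. Since $s(\omega)>T4^{-\ell}$,
$$|v_\omega|\le64\sum_\xi\frac{4^ls(\xi)}{T}\,|v_\xi|+C2^{-\ell}\|d\|.$$
Square this inequality and sum over $\omega$. For fixed $\xi$, the factors $4^ls(\xi)/T$ that occur are at most $1$ by (4.7). They belong to a geometric progression, and each occurs at most $16$ times. So the first terms contribute at most $C\sum_{W_T}v_\xi^2$. The last terms contribute at most $C\|d\|^2\sum_\ell2^\ell4^{-\ell}$. This proves (4.5). $\square$

**PROPOSITION 12.** *Suppose Assumption 1 holds. There is $C_0\ge1$, independent of $L$, such that $\Phi:=C_0\phi$ is a standard self-concordant function on $F^\circ$ with positive definite Hessian, and*
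$$\nabla\Phi(y)^T\nabla^2\Phi(y)^{-1}\nabla\Phi(y)\le C_0|W_{2T}(y)|.\tag{4.8}$$

*Proof.* The function $\phi$ tends to infinity at the boundary of $F^\circ$. By (4.4), $D^2\phi[d,d]\ge\sum_{W_T}v_\omega^2$, which is positive for $d\ne0$ by (4.5). Using (4.5) again,
$$|D^3\phi[d,d,d]|=\Big|\sum_{W_{2T}}\big(2w(t_\omega)-t_\omega w'(t_\omega)\big)v_\omega^3\Big|\le C\Big(\sum_{W_{2T}}v_\omega^2\Big)^{3/2}\le C\big(D^2\phi[d,d]\big)^{3/2}.$$
Multiplying $\phi$ by a suitable $C_0$ reduces the last constant to $2$. Finally,
$$(D\phi[d])^2\le\Big(\sum w(t_\omega)|v_\omega|\Big)^2\le|W_{2T}|\,D^2\phi[d,d],$$
which gives (4.8). $\square$

For $\tau>0$, let $f_\tau(y):=-\tau b^Ty+\Phi(y)$, with minimizer $y_\tau$. Let $\|\cdot\|_y$ be the norm defined by $\nabla^2\Phi(y)$, and let $\lambda=\lambda_\tau(y)$ be the dual norm of $\nabla f_\tau(y)$. We use the following standard facts [Nes04, section 4.1]. The Newton step, damped by the factor $1/(1+\lambda)$, decreases $f_\tau$ by at least $\lambda-\log(1+\lambda)$. If $\lambda<1$, the full Newton step leads to a point $y^+\in F^\circ$, and
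$$\lambda_\tau(y^+)\le\Big(\frac\lambda{1-\lambda}\Big)^2,\qquad\|y-y_\tau\|_y\le\frac\lambda{1-\lambda},\qquad f_\tau(y)-f_\tau(y_\tau)\le-\lambda-\log(1-\lambda).\tag{4.9}$$

**Iteration mPF.**

*Parameters.* An integer $M\le n$; $\nu\ge1$.

*Data.* $y\in F^\circ$; $\tau>0$; a set $Q$ containing $M$ most nearly active scaled constraints at $y$.

*Step 1.* Form the sums (4.4) over $Q$, and use them to compute $\lambda_\tau(y)$.

*Step 2.* If $\lambda_\tau(y)>1/9$, keep $\tau$ and take the damped Newton step for $f_\tau$. Otherwise, set $\tau^+:=(1+1/(10\sqrt\nu))\tau$ and take the full Newton step for $f_{\tau^+}$.

**THEOREM 13.** *Suppose Assumptions 1 and 2 hold, and fix a Slater point $y^0$. There is $K_1$ such that the following holds for all large $L$, $K_1L\le M\le n$, and $\nu:=C_0K_1L$. The iterates of Iteration mPF, started from $y^0$ and $\tau=1$, do not depend on $M$ or on the choice of $Q$. For $\varepsilon\in(0,1)$, they reach $\operatorname{gap}(y)\le\varepsilon$ within $O(\sqrt L\,\log(2L/\varepsilon))$ iterations.*

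*Proof.* Choose a Slater point $\bar y$ with $b^T\bar y\ge b^Ty^*-\eta$. At a fixed Slater point, only boundedly many levels contribute to $\Phi$. So there is $C_3$, independent of $L$, with
$$C_3\ge\max\{\Phi(y^0)+\|b\|\operatorname{diam}F,\ \Phi(\bar y)+1\}.$$
Call $y\in F^\circ$ *good* if $b^Ty\ge b^T\bar y$ or $\Phi(y)\le C_3$. In the first case, Lemma 9 gives $|W_{2T}(y)|=O(L)$. In the second, $|W_T(y)|\le C_3/\psi(1)$, and (4.6) gives the same bound. Choose $K_1\ge1$ so that $|W_{2T}(y)|\le K_1L$ at all good points. At such points $Q\supseteq W_{2T}(y)$, so Step 1 computes the exact gradient and Hessian, and the left side of (4.8) is at most $\nu$.

Every $y$ with $\lambda_\tau(y)\le1/9$ is good. Indeed, (4.9) gives $f_\tau(y)\le f_\tau(\bar y)+1$, so $b^Ty<b^T\bar y$ implies $\Phi(y)\le\Phi(\bar y)+1$.

The initial damped steps decrease $f_1$, so their iterates satisfy $\Phi\le C_3$ and are good. Each decreases $f_1$ by a fixed amount, and $f_1(y^0)-\min f_1\le C_3$. Hence there are $O(1)$ of them.

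Suppose now that $\lambda_\tau(y)\le1/9$, and put $\alpha:=1/(10\sqrt\nu)$. Since $\nabla f_{\tau^+}=(1+\alpha)\nabla f_\tau-\alpha\nabla\Phi$,
$$\lambda_{\tau^+}(y)\le\frac{1+\alpha}9+\alpha\sqrt\nu\le\frac14.$$
By (4.9), $\lambda_{\tau^+}(y^+)\le1/9$. So all later iterates are good, and $\tau$ grows by the factor $1+\alpha$ at every later iteration.

It remains to bound the gap. The point $y_\tau$ is good, and $\tau b=\nabla\Phi(y_\tau)$. By (4.4), this expresses $b$ as a nonnegative combination of the $a(\omega)$, and weak duality gives
$$\operatorname{gap}(y_\tau)\le C_0|W_{2T}(y_\tau)|/\tau\le\nu/\tau.$$
If $\lambda_\tau(y)\le1/9$, then $\|y-y_\tau\|_y\le1/8$, and the dual norm of $\tau b$ at $y$ is at most $\sqrt\nu+1/9$. Hence $\operatorname{gap}(y)\le2\nu/\tau$. The iteration bound follows. $\square$

## 5. Discussion.

A positive scaling of the constraints changes neither the feasible set nor the reduced steps available for a given working set. It changes only which constraints count as nearly active. On the problems considered here, that is enough to separate $\Omega(n/M)$ iterations for halving the gap from a single iteration. For the scaled rule, Theorem 13 gives an exact version of the behavior reported in [TAW06]: the iteration count is the same for all $M$ down to a threshold of order $\log n$.

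The results have limits. The lower bounds concern steps with right-hand side $b$ and working sets of exactly $M$ most nearly active constraints. They do not cover corrector steps or enlarged working sets. Theorem 7 is asymptotic, and its proof needs very large $n$ when $x_{\max}$ is large. The upper bounds are for Iterations mAS and mPF, and their parameters and constants depend on the data of (1.1), including $m$. No numerical experiments have been carried out.

The scaling can be applied to the input of an existing constraint-reduced code without changing the code. Whether it gives rPDAS or the reduced predictor-corrector method an iteration bound polylogarithmic in $n$ remains open.

## Appendix. Proof of Lemma 2.

Let $y$ solve (1.1). By Assumption 2(ii), $\sum_jx_j^*s(\omega_j^*,y)=b^T(y^*-y)=0$. So $s(\cdot,y)$ vanishes at every contact point, and, being nonnegative, has zero derivative at the interior ones. Assumption 2(iii) gives $y=y^*$.

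Choose disjoint closed intervals $U_j$, neighborhoods of the $\omega_j^*$ in $[0,1]$, on which $s''(\cdot,y^*)>0$ (interior contact) or $s'(\cdot,y^*)\ne0$ (endpoint contact). These inequalities persist uniformly for $y$ near $y^*$, and so does a positive lower bound on $s$ outside $\bigcup_jU_j$. At an interior contact, define $\omega_j(y)$ by applying the implicit function theorem to $s'(\omega,y)=0$. At an endpoint, put $\omega_j(y):=\omega_j^*$; there $s$ increases into the interval, because $y^*$ is feasible. For $\sigma$ small, this gives (ii) and the first part of (i). The second part follows from $s(\omega_1^*,y^*)=0$ after shrinking $Y$.

For (iii), the endpoints are nodes. At an interior contact, the node nearest to $\omega_j(y)$ has nonnegative slack, and that slack is at most $\delta_j(y)+Ch^2$.

Finally, the sets on the left of (2.2) are compact for large $L$. They decrease as $L$ increases and $\eta$ decreases, and their intersection is $\{y^*\}$. Hence they are eventually contained in $Y'$. $\square$
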